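# Optimal Approximation of Submodular plus Diversity Feature Selection, and the Price of Distributing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection asks for $k$ features that are relevant to the labels and far from one another. Ghadiri and Schmidt model this as maximizing a top-$p$ relevance function plus a sum of normalized variation of information distances. The best polynomial-time guarantee for this objective has been $1/2$, which is considered optimal for general metrics. We show that this barrier disappears when the features take a bounded number of values. For every fixed alphabet, we give a polynomial-time algorithm that loses a factor $1-\varepsilon$ on diversity and $\alpha_p=1-p^pe^{-p}/p!$ on relevance. The resulting ratio is optimal unless P = NP. We then show that distributing the features brings the barrier back. For every $\varepsilon$ there is a fixed alphabet on which a $(1/2+\varepsilon)$-approximation for $N$ features needs $\Omega(\varepsilon^2N/k^3)$ bits of communication, even with a random partition and any number of rounds. A similar bound holds for random-order streams. Finally, under Gap-ETH, $1/2$ is also the optimal centralized ratio when the alphabet is unrestricted.

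## 1 Introduction

Selecting a useful and non-redundant set of objects is often modeled as maximizing a submodular function plus a sum of pairwise distances. Zadeh et al. (2017) applied this model to single-label feature selection, and Ghadiri and Schmidt (2019) extended it to multi-label data. Both measure the distance between two features by their normalized variation of information. The greedy algorithm of Borodin et al. (2017) is a $1/2$-approximation on one machine. Ghadiri and Schmidt obtain $1/31$ when the features are split at random among many machines. They also argue informally that the distributed problem is strictly harder than the centralized one.

These analyses use only the triangle inequality, and the known hardness of $1/2$ is for metrics built from arbitrary graphs. In feature selection, however, the distances are computed from the columns of a table. This leaves two questions open. How well can the actual feature selection objective be approximated? And how much is necessarily lost by distributing the columns?

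We answer both. The deciding parameter is the number $q$ of values that a feature can take. Information theoretic filters are normally run on binary or discretized data, so fixed $q$ is the case of practical interest.

### Our Contributions

- **An optimal centralized algorithm.** For every fixed $q$, we approximate the multi-label objective within $\alpha_p-\varepsilon$ in polynomial time. A ratio of $\alpha_p+\varepsilon$ is NP-hard already for binary features (Theorem 2). For the value $p=10$ used by Ghadiri and Schmidt, $\alpha_p>0.874$. For pure diversity, and for diversity plus modular relevance, the algorithm is a polynomial-time approximation scheme (PTAS).
- **An unconditional separation.** On a sufficiently large fixed alphabet, no distributed or streaming algorithm with small communication or memory achieves $1/2+\varepsilon$, although the same instances have a centralized PTAS (Theorem 3). Greedy attains $1/2$ in these models, so the worst-case price of distribution is exactly a factor of two.
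- **Necessity of the alphabet bound.** Under Gap-ETH, no polynomial-time algorithm achieves $1/2+\varepsilon$ on explicitly given datasets with unrestricted alphabets (Theorem 4).

The algorithm rests on a structural fact. Inside any ball, information distances can be estimated to a small fraction of the radius from a message whose length depends only on $q$ and the accuracy. The lower bounds rest on a construction in the opposite direction, which turns short randomized adjacency tests into datasets.

Section 2 discusses earlier work. Section 3 defines the problem and the algorithm, and Section 4 states the results. The longer proofs are in the appendices.

## 2 Related Work

### Diversity Maximization and Submodular Maximization

In general metrics, the ratio $1/2$ is due to Hassin et al. (1997) for pure diversity and to Borodin et al. (2017) with a submodular term. It is optimal in polynomial time under the planted clique conjecture (Borodin et al., 2017). Abboud et al. (2022) obtain $1-\varepsilon$ on diversity and $1-1/e-\varepsilon$ on the submodular term in quasi-polynomial time.

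Pure diversity has a PTAS for distances of negative type (Cevallos et al., 2019) and for doubling metrics (Cevallos et al., 2018). Neither result covers our setting. Pairwise independent bits form arbitrarily large equilateral sets, and Lemma 3 implies that our distance is not of negative type for large fixed $q$.

Our algorithm follows the exhaustive sampling approach of Arora et al. (1999). It uses pipage rounding (Ageev and Sviridenko, 2004) and the results of Barman et al. (2021) on concave coverage. The new ingredient is that a sample of constant size suffices.

### Composable Core-sets and Communication

Composable core-sets were introduced by Indyk et al. (2014), and their randomized form by Mirrokni and Zadimoghaddam (2015). The latter underlies the algorithms of Zadeh et al. (2017) and Ghadiri and Schmidt (2019). Our lower bound applies to arbitrary protocols, including these. It reduces from multiparty set disjointness (Gronemeier, 2009), in the spirit of the random-partition bounds of Chakrabarti et al. (2008). The connection between one-way communication and sampling goes back to Kremer et al. (1999).

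### Feature Selection and Information Distances

The distance we study is due to Rajski (1961). Jakobsen (2014) showed that mutual information matrices need not be positive semidefinite. Hutter (2025) and Hou (2026) study embeddings into algorithmic information distance, including embeddings of five-point metrics and of complete bipartite graphs. Our reductions additionally need a fixed alphabet and few samples. We obtain both by combining hashing with the standard fermionic creation and annihilation operators. The idea of subsampling assignments to destroy bicliques, used in Theorem 4, comes from Manurangsi (2017) and Chalermsook et al. (2020).

## 3 Problem Formulation

A dataset has $n$ samples, a set $U$ of $N$ features and a set $L$ of labels. Each feature or label is a random variable on a uniformly chosen sample. A feature is *$q$-ary* if it takes at most $q$ values. Logarithms are natural. Put
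$$V(X,Y)=H(X\mid Y)+H(Y\mid X),\qquad d(X,Y)=\frac{V(X,Y)}{H(X,Y)}=1-\frac{I(X;Y)}{H(X,Y)},$$
with $d=0$ between two constants. Both $V$ and $d$ satisfy the triangle inequality.

Let $MI(u,\ell)=I(u;\ell)/\sqrt{H(u)H(\ell)}$, or $0$ if either variable is constant. For an integer $p\ge1$ and a weight $\lambda\ge0$, define
$$D(S)=\sum_{\{u,v\}\subseteq S}d(u,v),\qquad g(S)=\lambda\sum_{\ell\in L}\operatorname{top}^p_{u\in S}MI(u,\ell),$$
where $\operatorname{top}^p$ sums the $p$ largest values. The task is to maximize $f(S)=D(S)+g(S)$ subject to $|S|=k$. Up to scaling, this is the objective of Ghadiri and Schmidt (2019). As usual, we treat the distances and relevance scores as exact numbers.

For $x\in[0,1]^U$ we use the extensions
$$\bar D(x)=\frac12\sum_{u,v}d(u,v)x_ux_v,\qquad \bar g(x)=\lambda\sum_{\ell\in L}\max\Big\{\sum_uMI(u,\ell)y_u:\ 0\le y\le x,\ \sum_uy_u\le p\Big\}.$$
Algorithm 1 guesses the average distance from every feature to an optimal set. Given this guess, it needs only a linear program.

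> **Algorithm 1.** The input is a $q$-ary dataset, $k$, and $\varepsilon\in(0,1/4]$. Let $s=\mathrm{poly}(q/\varepsilon)$ be as in Lemma 1.
>
> 1. If $k\le2/\varepsilon$, try all $k$-sets and return the best.
> 2. For every $c\in U$, every multiset $Q$ of $s$ features, and every $\hat r\in\{(1-\varepsilon)^jd(c,v): v\in U,\ 0\le j\le\lceil\varepsilon^{-1}\ln k\rceil\}$:
>    - Set $a(u)=\frac1{1+\varepsilon}\big(\hat r+\frac1s\sum_{o\in Q}(d(u,o)-d(c,o))\big)$ for all $u\in U$.
>    - Maximize $\alpha_p\bar g(x)+(1-\frac2k)\frac k2\sum_ua(u)x_u$ over $x\in[0,1]^U$, subject to $\sum_ux_u=k$ and $\sum_vd(u,v)x_v\ge k\,a(u)$ for all $u$.
>    - If this program is feasible, round its solution by Lemma 2.
> 3. Return the best set found.

In the *distributed setting*, each feature is given, with its name, to an independent uniformly random machine among $m$. The machines know the labels, share random coins, and write on a common blackboard for any number of rounds. The output is a list of $k$ names of input features, determined by the blackboard and the coins. In the *streaming setting*, the features arrive in a uniformly random order, which is the same in every pass. Ratios are measured in expectation, and communication and memory in the worst case.

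## 4 Theoretical Results

Our analysis uses one-way communication.

**Definition 1.** Let $\mathcal B$ be a family of features. A function $K$ on $\mathcal B\times\mathcal B$ has a *$(b,\delta,\gamma)$-sketch* if there is a public-coin protocol with the following property. For all $X,Y\in\mathcal B$, Alice, who holds $X$, sends $b$ bits to Bob, who holds $Y$. With probability at least $1-\gamma$, Bob outputs a number within $\delta$ of $K(X,Y)$.

The next theorem is proved in Appendix A. Its bound does not depend on the number of samples, the radius, or how sparse the features are.

**Theorem 1.** Let $Z$ be a $q$-ary feature, $\rho>0$ and $\gamma\in(0,1)$. On the $q$-ary features $X$ with $d(X,Z)\le\rho$, the distance $d$ has a $(\mathrm{poly}(q/\gamma),\gamma\rho,\gamma)$-sketch.

Our main algorithmic result is the following.

**Theorem 2.** Algorithm 1 runs in time $N^{\mathrm{poly}(q/\varepsilon)}\mathrm{poly}(n,|L|)$. Its output $S$ satisfies
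$$f(S)\ge(1-4\varepsilon)D(O)+\alpha_p\,g(O)$$
for every $k$-set $O$. Conversely, for all fixed $p$ and $\varepsilon>0$, approximating $f$ within $\alpha_p+\varepsilon$ is NP-hard, even for binary features and labels.

If $p\ge k$, then $g$ is modular on $k$-sets and $p$ can be increased freely. Since $\alpha_p\to1$, the algorithm is then a PTAS. It is also a PTAS when $\lambda=0$.

The guarantee follows from two lemmas, both proved in Appendix B. The first is a consequence of Theorem 1.

**Lemma 1.** There is $s=\mathrm{poly}(q/\varepsilon)$ with the following property. Let $U$ consist of $q$-ary features and let $\emptyset\ne O\subseteq U$. Put $w(u)=\frac1{|O|}\sum_{o\in O}d(u,o)$, let $c$ minimize $w$ over $U$, and put $r=w(c)$. Then some multiset $Q$ of $s$ elements of $O$ satisfies
$$\Big|\,r+\frac1s\sum_{o\in Q}\big(d(u,o)-d(c,o)\big)-w(u)\Big|\le\varepsilon w(u)\quad\text{for all }u\in U.$$

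**Lemma 2.** Given $x\in[0,1]^U$ with $\sum_ux_u=k$, one can find in polynomial time a $k$-set $S$ with $f(S)\ge\alpha_p\bar g(x)+(1-2/k)\bar D(x)$.

**Proof of Theorem 2.** The running time is immediate, and we may assume $k>2/\varepsilon$. Take $c$, $r$ and $Q$ from Lemma 1. The number $r$ lies between $\frac1k\max_{o\in O}d(c,o)$ and $\max_{o\in O}d(c,o)$. Hence some iteration uses $c$, $Q$ and a value $\hat r\in[(1-\varepsilon)r,r]$. Since $r\le w(u)$, in that iteration
$$(1-3\varepsilon)w(u)\le a(u)\le w(u)\quad\text{for all }u.$$
The upper bound makes the indicator vector of $O$ feasible. The lower bound and the identity $\frac k2\sum_{u\in O}w(u)=D(O)$ show that its objective value is at least $\alpha_pg(O)+(1-4\varepsilon)D(O)$.

For any feasible $x$, multiplying the constraint of $u$ by $x_u/2$ and summing gives $\bar D(x)\ge\frac k2\sum_ua(u)x_u$. By Lemma 2, the rounded set therefore has value at least the optimum of the linear program.

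For the hardness, consider sets $T_1,\dots,T_N$ and the function $C(S)=\sum_i\min\{p,|\{u\in S:i\in T_u\}|\}$. Maximizing $C$ over $k$-sets within $\alpha_p+\varepsilon/2$ is NP-hard (Barman et al., 2021, Theorem 4).

Let $X_0,\dots,X_N$ be distinct nonzero linear forms on a binary vector space of size $O(N)$. These are pairwise independent uniform bits. Let $J\in[N]$ be uniform and independent of them. The features are $X_1,\dots,X_N$. Label $\ell_i$ equals $X_J$ if $i\in T_J$, and $X_0$ otherwise. This dataset has $O(N^2)$ samples.

If $i\notin T_u$, then $MI(X_u,\ell_i)=0$. If $i\in T_u$, the two bits have correlation $1/N$, so $MI(X_u,\ell_i)$ equals a fixed number $\mu=\Theta(N^{-2})$. All distances are $1$. Thus $f(S)=\binom k2+\lambda\mu C(S)$, and any $\lambda\ge k^2/(\varepsilon\mu)$ completes the reduction. ∎

We turn to the factor $1/2$. For a graph $\Gamma$, let $d_\Gamma(i,j)$ be $0$ if $i=j$, $2$ if $ij$ is an edge, and $1$ otherwise. Both remaining theorems use the following lemma, proved in Appendix C.

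**Lemma 3.** For all $T$ and $\xi\in(0,1)$ there are $q$ and $\kappa>0$ with the following property. Given a graph $\Gamma$ on $[T]$ and maps $\tau_1,\dots,\tau_M:U\to[T]$, one can construct $q$-ary features $(X_u)_{u\in U}$ on $qM$ samples such that
$$\Big|\frac{d(X_u,X_v)}{\kappa}-\frac1M\sum_{j=1}^Md_\Gamma(\tau_j(u),\tau_j(v))\Big|\le\xi\quad\text{for all }u,v.$$
The construction takes time $O_{T,\xi}(|U|M)$.

**Theorem 3.** For every $\varepsilon\in(0,1/2)$ there is $q$ such that the following holds. Let $k\ge2$, $t=\lceil4k^2/\varepsilon\rceil$ and $N\ge16t\ln(4t/\varepsilon)$. Consider $q$-ary datasets with $N$ features, $O_\varepsilon(\log N)$ samples and $\lambda=0$.

1. Every $(1/2+\varepsilon)$-approximation on $m\ge t$ machines communicates $\Omega(\varepsilon^2N/k^3)$ bits.
2. Every streaming $(1/2+\varepsilon)$-approximation with $P$ passes uses $\Omega(\varepsilon^2N/(Pk^4))$ bits of memory.

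The proof is in Appendix D. For fixed $k$ and $\varepsilon$, the first bound is within a logarithmic factor of sending the entire dataset.

The constant $1/2$ cannot be lowered. The greedy algorithm of Borodin et al. (2017) runs in $k$ rounds in which each machine posts only its best candidate. On these datasets that costs $O_\varepsilon(km\log N)$ bits. It also runs in $k$ passes while storing $O(k)$ features.

Our last theorem, proved in Appendix E, shows that the exponent in Theorem 2 must grow with $q$.

**Theorem 4.** Assume randomized Gap-ETH. For all $\varepsilon\in(0,1/2)$ and $C\ge1$ there are $q$ and $k$ such that no algorithm with running time $O((nN)^C)$ is a $(1/2+\varepsilon)$-approximation on $q$-ary datasets, even for $\lambda=0$.

## 5 Conclusion

On every fixed alphabet, the centralized approximation threshold of the multi-label objective is $\alpha_p$. It falls to $1/2$ if the alphabet is unrestricted. With small communication or memory, it approaches $1/2$ already on fixed alphabets.

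These results are theoretical. The exponent of Algorithm 1 and the alphabets in the lower bounds are large, and we have run no experiments. The exact distributed threshold for a given small alphabet remains open.

Some small alphabets do behave better. For uniform $\pm1$ features with correlation $z$, we have $1-d=\Lambda(z)/(2\ln2-\Lambda(z))$, with $\Lambda$ as in Appendix E. This is a power series with nonnegative coefficients, so $d$ has negative type by the Schur product theorem. The local search of Cevallos et al. (2019), run with one round per swap, then achieves $1-O(1/k)$ for pure diversity. It would be useful to know how much of this survives for sparse binary features.

## Appendix A

We prove Theorem 1. We repeatedly use a standard protocol (Charikar, 2002), which we call *comparing two events at scale $\delta$*.

Suppose Alice holds an event $A$ and Bob holds an event $B$, both of probability at most $\delta$. Then $O(\theta^{-2}\log(1/\beta))$ bits let Bob learn $\Pr[A]$ and $\Pr[A\cap B]$ within $\theta\delta$, with probability at least $1-\beta$. Indeed, $\Pr[A\cap B]=\sqrt{\Pr[A]\Pr[B]}\cos\phi$, where $\phi$ is the angle between the indicator vectors. Alice sends $\sqrt{\Pr[A]/\delta}$ within $\theta/4$, together with the signs of the inner products of $1_A$ with public Gaussian vectors. Each sign differs from Bob's with probability $\phi/\pi$, and Hoeffding's inequality gives the claim. Empty events are trivial.

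**Lemma 4.** Let $Z$ be $q$-ary, $R>0$ and $\gamma\in(0,1)$. On the $q$-ary features $X$ with $V(X,Z)\le R$, the function $V$ has a $(\mathrm{poly}(q/\gamma),\gamma R,\gamma)$-sketch.

*Proof.* For a nonnegative vector $v$ with sum $|v|$, put $F(v)=\sum_iv_i\ln(|v|/v_i)$. Its partial derivatives are $\ln(|v|/v_i)\ge0$, so $F$ is monotone. For $0\le t\le P$, put $\psi_P(t)=t\ln(eP/t)$. This function is increasing and at least $t$.

Let $\theta\in(0,1)$ and $\theta'=q^2\theta(1+\ln(q^2/\theta))$. Suppose that $v$ and $v'$ have at most $q^2$ coordinates, all in $[0,P]$, and that $\|v-v'\|_\infty\le\theta\delta$ with $\delta\le P$. Changing one coordinate at a time gives
$$|F(v)-F(v')|\le q^2\int_0^{\theta\delta}\ln\frac{q^2P}{t}\,dt\le\theta'\psi_P(\delta).\tag{1}$$
Whenever we apply (1), Bob first clips his estimates to $[0,P]$.

Let $\pi_z=\Pr[Z=z]>0$ and $P_{abz}=\Pr[X=a,Y=b,Z=z]$. Let $\delta_z$ be the largest $\delta\le\pi_z$ with $\psi_{\pi_z}(\delta)\le3R$. In particular, $\delta_z\le3R$. Let $a_z$ and $b_z$ be most likely values of $X$ and $Y$ given $Z=z$. Alice sends all the $a_z$.

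*Step 1: estimating all cells.* For $a\ne a_z$, the number $t_a=\Pr[X=a,Z=z]$ is at most $\pi_z/2$. Also $\sum_{a\ne a_z}t_a\ln(\pi_z/t_a)\le H(X\mid Z)\le R$. Hence
$$\sum_{a\neq a_z}t_a\le R/\ln2\le1.5R.\tag{2}$$
It follows that $\psi_{\pi_z}(t_a)\le2.5R$, so $t_a\le\delta_z$. The same holds for $Y$.

For all $a\ne a_z$ and $b\ne b_z$, the players compare $\{X=a,Z=z\}$ with $\{Y=b,Z=z\}$ at scale $\delta_z$, with accuracy $\theta/q^2$. Bob knows $\pi_z$ and his own marginals. By inclusion–exclusion, he obtains every $P_{abz}$ within $\theta\delta_z$.

*Step 2: refining some estimates.* Call a value $y$ of $Z$ *heavy* if $\pi_y\ge6R$. By (2), $\Pr[X=a_y,Z=y]\ge\pi_y/2$ for heavy $y$. Fix $z\ne y$ and put $t=\Pr[X=a_y,Z=z]$. We claim that $t\le\delta_y$, and may assume $t>0$.

By monotonicity, $R\ge H(Z\mid X)\ge F(\pi_y/2,t)$. Since $F(\pi_y/2,\pi_y/2)=\pi_y\ln2>R$, the ratio $u=\pi_y/(2t)$ exceeds $1$. Using $(1+u)^3\ge8u$, we get
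$$\psi_{\pi_y}(t)=t\ln(2eu)\le3t\ln(1+u)\le3F(\pi_y/2,t)\le3R.$$
This proves the claim, and the same holds for $Y$.

The players compare $\{X=a_y,Z=z\}$ with $\{Y=b_y,Z=z\}$ at scale $\delta_y$. Together with Step 1 for $z=y$, Bob now knows $P_{a_yb_yz}$ within $\theta\delta_y$ for every $z$ and every heavy $y$.

*Step 3: estimating $V$.* The chain rule gives
$$V(X,Y)=2H(X,Y\mid Z)-2H(Z\mid X,Y)-\big(H(X)-H(Z)\big)-\big(H(Y)-H(Z)\big).$$
Bob knows the last term. Alice sends $H(X)-H(Z)\in[-R,R]$ within $\theta R$.

We have $H(X,Y\mid Z)=\sum_zF((P_{abz})_{a,b})$. By Step 1 and (1) with $P=\pi_z$, Bob knows each summand within $3\theta'R$.

We also have $H(Z\mid X,Y)=\sum_{a,b}F((P_{abz})_z)$. There are two kinds of summand.

- If $(a,b)=(a_y,b_y)$ for a heavy $y$, then all entries lie in $[0,\pi_y]$ and are known within $\theta\delta_y$. By (1), the error is at most $3\theta'R$.
- Otherwise every entry is at most $6R$, because either $z$ is not heavy or (2) applies to $X$ or to $Y$. The entries are known within $3\theta R$. By (1) with $P=\delta=6R$, the error is at most $6\theta'R$.

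The total error is at most $19q^2\theta'R$. This is at most $\gamma R$ for some $\theta$ with $1/\theta=\mathrm{poly}(q/\gamma)$. There are $O(q^3)$ comparisons, so a union bound handles their failures. ∎

**Proof of Theorem 1.** Put $\sigma=H(X)+H(Y)$ and $w=V(X,Y)/\sigma\in[0,1]$. Then $d(X,Y)=2w/(1+w)$, which is 2-Lipschitz in $w$. Moreover,
$$1-d(X,Y)\le\frac{\min\{H(X),H(Y)\}}{\max\{H(X),H(Y)\}}.\tag{3}$$
Alice first says whether $X$ is constant. If $X$ or $Y$ is constant, Bob then knows $d(X,Y)$, so assume that neither is. Let $\theta$ be a sufficiently small constant multiple of $\gamma$.

*Case $\rho\le1/2$.* By (3), every $X$ in the ball has $H(Z)/2\le H(X)\le2H(Z)$. Also $H(X,Z)\le2I(X;Z)\le2H(Z)$, so $V(X,Z)\le R:=2\rho H(Z)$. Consequently $\sigma\ge H(Z)$ and $w\le4\rho$.

Alice sends the sketch of Lemma 4 with accuracy $\theta$, and $H(X)/H(Z)$ within a factor $1\pm\theta$. Bob obtains $w$ within $O(\theta\rho)$.

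*Case $\rho>1/2$.* An additive error of $O(\theta)$ suffices. Put $j(X)=\lceil\ln H(X)\rceil$ and $J=\lceil\ln(1/\theta)\rceil$. Alice sends three things:

- a public random hash of $j(X)$ with $O(\log(J/\theta))$ bits;
- the number $H(X)e^{-j(X)}$ within a factor $1\pm\theta$;
- the sketch of Lemma 4 with a constant center, radius $R=e^{j(X)+J}$ and accuracy $\theta e^{-J}$.

Since $e^J\le e/\theta$, this takes $\mathrm{poly}(q/\theta)$ bits.

Bob compares the hash with the hashes of the integers within $J$ of $j(Y)$. With probability at least $1-\theta$, he either learns $j(X)$ or learns that $|j(X)-j(Y)|>J$. In the second case he outputs $1$, which is within $\theta$ by (3). In the first case he knows $R$, and $H(X),H(Y)\le R$. He therefore obtains $V(X,Y)$ within $\theta e^{j(X)}\le e\theta\sigma$, and hence $w$ within $O(\theta)$. ∎

## Appendix B

**Proof of Lemma 1.** If $r=0$, any $Q$ works, so assume $r>0$. Put $\xi=\varepsilon/17$, and draw $Q$ by taking $s$ independent uniform elements of $O$. Define
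$$\varphi_u(o)=d(u,o)-d(c,o),\qquad E(u)=\big|\operatorname{avg}_Q\varphi_u-\operatorname{avg}_O\varphi_u\big|.$$
It suffices to show that $\mathbb E\max_uE(u)/w(u)\le17\xi$. Note that $w(u)\ge r$ and $d(u,c)\le w(u)+r\le2w(u)$.

*Features with $d(u,c)>r/\xi$.* We have $-2d(c,o)\le\varphi_u(o)-d(u,c)\le0$. Thus $E(u)\le2r+2\operatorname{avg}_Qd(c,\cdot)$. This bound does not depend on $u$ and has expectation $4r$. Since $w(u)\ge r/(2\xi)$, these features contribute at most $8\xi$.

*Features with $d(u,c)\le r/\xi$.* Here $|\varphi_u|\le r/\xi$. Apply Theorem 1 with center $c$, radius $\rho=r/\xi^2$ and $\gamma=\xi^3$, and let $b$ be the message length. By Markov's inequality, at most a $\xi^2$ fraction of $O$ lies outside this ball.

For coins $\omega$ and a message $\mu$, define a function $h_{\omega,\mu}$ on $O$. Inside the ball, $h_{\omega,\mu}(o)$ is Bob's output on input $o$, minus $d(c,o)$, clipped to $[-r/\xi,r/\xi]$. Outside the ball it is $0$.

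Let $\mu(u,\omega)$ be Alice's message on input $u$. Inside the ball, $\mathbb E_\omega h_{\omega,\mu(u,\omega)}(o)$ differs from $\varphi_u(o)$ by at most $\gamma\rho+2\gamma r/\xi\le3\xi r$. Outside, it differs by at most $r/\xi$. Writing $\zeta_Q$ and $\zeta_O$ for the fractions of $Q$ and $O$ outside the ball, we obtain
$$E(u)\le\mathbb E_\omega\max_\mu\big|\operatorname{avg}_Qh_{\omega,\mu}-\operatorname{avg}_Oh_{\omega,\mu}\big|+6\xi r+\frac r\xi(\zeta_Q+\zeta_O).$$
The right side does not depend on $u$.

For fixed $\omega$, the maximum ranges over $2^b$ functions bounded by $r/\xi$. By Hoeffding's lemma, its expectation over $Q$ is at most $(r/\xi)\sqrt{2(b+1)/s}$. This is at most $\xi r$ for $s=\lceil2(b+1)/\xi^4\rceil$. The right side thus has expectation at most $9\xi r$, so these features contribute at most $9\xi$. ∎

**Proof of Lemma 2.** Let $G$ be the multilinear extension of $g$, and put $U_{\ell,t}=\{u:MI(u,\ell)>t\}$. Then
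$$g(S)=\lambda\sum_\ell\int_0^1\min\{p,|S\cap U_{\ell,t}|\}\,dt,\qquad\bar g(x)=\lambda\sum_\ell\int_0^1\min\Big\{p,\sum_{u\in U_{\ell,t}}x_u\Big\}\,dt.$$
Every sum $B$ of independent Bernoulli variables satisfies $\mathbb E\min\{p,B\}\ge\alpha_p\min\{p,\mathbb EB\}$ (Barman et al., 2021, Theorem 2). Hence $G\ge\alpha_p\bar g$. The first formula also lets us compute $G$ by dynamic programming.

Choose $z\in U$ minimizing $\sum_ux_ud(u,z)$. Averaging over $z$ with weights $x_z/k$ shows that this minimum is at most $2\bar D(x)/k$. Define
$$\Psi(y)=G(y)+\bar D(y)-\sum_uy_u(1-y_u)d(u,z).$$
Then $\Psi(x)\ge\alpha_p\bar g(x)+(1-2/k)\bar D(x)$, and $\Psi=f$ on integral points.

Along any direction $1_u-1_v$, the function $G$ is convex by submodularity. The remaining terms form a quadratic with leading coefficient $d(u,z)+d(v,z)-d(u,v)\ge0$. Hence $\Psi$ is convex along this direction.

While there is a fractional coordinate, there are two, say $u$ and $v$. Move along $1_u-1_v$ to the better endpoint within $[0,1]^U$. This preserves the coordinate sum, does not decrease $\Psi$, and makes another coordinate integral. ∎

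## Appendix C

**Proof of Lemma 3.** Put $h=2^{T-2}\ln2$. By adding isolated vertices, assume $T\ge2$ and $4\ln T\le\xi h$.

*Step 1: realizing $\Gamma$.* Let $E$ be the vector space over $\mathbb F_2$ with basis $\{e_I:I\subseteq[T]\}$. Define linear maps $a_i$ and $b_i$ by
$$a_ie_I=\begin{cases}e_{I\cup\{i\}}&i\notin I,\\0&i\in I,\end{cases}\qquad b_ie_I=\begin{cases}e_{I\setminus\{i\}}&i\in I,\\0&i\notin I.\end{cases}$$
All these maps square to zero. Any two of them commute, except that $a_ib_i+b_ia_i=\mathrm{Id}$. Put
$$A_j=a_j+\sum_{i<j,\ ij\in\Gamma}b_i.$$
Then $A_j^2=0$ and $A_jb_j+b_jA_j=\mathrm{Id}$. For $i<j$, the map $A_iA_j+A_jA_i$ is the identity if $ij$ is an edge, and zero otherwise.

Whenever two maps on a space satisfy $A^2=0$ and $Ab+bA=\mathrm{Id}$, we have $\ker A=\operatorname{im}A$. This kernel therefore has half the dimension of the space. In particular, $\dim\ker A_j=2^{T-1}$.

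If $ij$ is an edge, then $\ker A_i\cap\ker A_j=0$. If $i<j$ and $ij$ is not an edge, then both $A_j$ and $b_j$ commute with $A_i$, so they preserve $\ker A_i$. Applying the same observation inside $\ker A_i$ gives $\dim(\ker A_i\cap\ker A_j)=2^{T-2}$.

Let $\omega\in E$ be uniform and put $Y_i=A_i\omega$. Then $H(Y_i)=2h$. For $i\neq j$, the entropy $H(Y_i,Y_j)$ is $4h$ on edges and $3h$ on non-edges. Hence $V(Y_i,Y_j)=2h\,d_\Gamma(i,j)$.

*Step 2: mixing and normalizing.* Put $B=\lceil20/\xi\rceil$. A sample is a triple $(j,\omega,W)$, where $j\in[M]$, $\omega\in E$, and $W$ is a string of $B2^{T-2}$ bits. Define
$$X_u=(A_{\tau_j(u)}\omega,\ W).$$
Let $q$ be the number of pairs $(\omega,W)$. Then the features are $q$-ary and there are $qM$ samples.

Fix $u,v$, and let $\bar d\in[0,2]$ be the average in the statement. Conditioning on the pair $(\tau_j(u),\tau_j(v))$ lowers each of $H(X_u)$, $H(X_v)$ and $H(X_u,X_v)$ by an amount between $0$ and $2\ln T$. By Step 1,
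$$|V(X_u,X_v)-2h\bar d|\le4\ln T\le\xi h,\qquad Bh\le H(X_u,X_v)\le(B+5)h.$$
With $\kappa=2/B$, this gives $\bar d-\xi/2-10/B\le d(X_u,X_v)/\kappa\le\bar d+\xi/2$. ∎

## Appendix D

**Proof of Theorem 3.** In promise set disjointness, $k$ players hold subsets of $[K]$. The sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which case holds with small constant error takes $\Omega(K/k)$ bits on a blackboard (Gronemeier, 2009). We take $K=\lfloor N/(4t)\rfloor$.

*The features.* The universe of items is $[K+N]\times[k]$. Items with the same first coordinate form a *cluster*. Put $\xi=\varepsilon/10$ and $b=\lceil1/\xi\rceil$. Let $\Gamma$ be the graph on $[b]^2$ that joins distinct vertices with equal first coordinates.

Hash the two coordinates of an item by independent random functions into $[b]$. For two items of one cluster, the expected value of $d_\Gamma$ is at least $2-2\xi$. For items of different clusters, it is at most $1+\xi$. By Hoeffding's inequality, some list of $O_\varepsilon(\log N)$ such maps reproduces all these expectations within $\xi$.

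Lemma 3 now gives a feature for each item, with $q$ depending only on $\varepsilon$ and with $O_\varepsilon(\log N)$ samples. Distances are at least $(2-4\xi)\kappa$ within clusters and at most $(1+3\xi)\kappa$ between them. The second number is at most $(1+\varepsilon)/2$ times the first.

*The ideal experiment.* Call a sequence of $N$ distinct items *planted* if it contains one whole cluster and $N-k$ items from pairwise different other clusters. Draw a uniformly random planted sequence. In the distributed setting, also assign its positions to independent uniform machines. The law of the sequence is invariant under permuting positions, so the algorithm's guarantee applies.

Say that the algorithm *succeeds* if its output contains two items of one cluster. An unsuccessful output has at most $(1+\varepsilon)/2$ times the optimal value. Hence a $(1/2+\varepsilon)$-approximation succeeds with probability at least $\varepsilon$.

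Divide the positions into $t$ groups. In the distributed setting, split the machines into $t$ nearly equal classes and group the positions by class. In the streaming setting, use $t$ nearly equal intervals.

Let $z_1,\dots,z_k$ be the positions of the whole cluster, in random order. They are uniform distinct positions. Call the experiment *good* if they lie in different groups and every group has at least $K$ positions. By a union bound and Chernoff's inequality, it fails to be good with probability at most
$$\binom k2\frac2t+te^{-N/(16t)}\le\frac\varepsilon2.$$

*The simulation.* With public coins, the players draw the assignment of positions, uniform distinct positions $z_1,\dots,z_k$, and a uniform permutation $\Pi$ of the universe that maps clusters to clusters. If the experiment is not good, they answer "disjoint".

Otherwise, player $i$ takes the group containing $z_i$. For the elements $j$ of her set, she privately places the items $(j,i)$ at uniformly random distinct positions of this group. Every remaining position $z$, in any group, receives the item $(K+z,1)$. Finally, $\Pi$ is applied to all items.

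Each player knows the contents of her group, and the other groups are public. The players can therefore simulate the algorithm. They answer "intersecting" exactly when it succeeds.

If the sets are disjoint, no two items share a cluster, and the answer is always correct.

Suppose instead that there is a common element. Given the assignment and the players' groups, its $k$ positions are independent and uniform in those groups, just as $z_1,\dots,z_k$ are. Moreover, the cluster-preserving permutations act transitively on the planted sequences with given cluster positions. Conditioned on being good, the simulated input therefore has exactly the law of the ideal input conditioned on being good. The players answer correctly with probability at least $\varepsilon-\varepsilon/2$.

Thus $O(1/\varepsilon)$ repetitions solve disjointness, and one simulation costs $\Omega(\varepsilon K/k)=\Omega(\varepsilon^2N/k^3)$ bits. To simulate a streaming algorithm, each player posts the memory at the end of her interval. This takes $Pk$ messages and gives the second bound. ∎

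## Appendix E

**Proof of Theorem 4.** Randomized Gap-ETH (see Chalermsook et al., 2020) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that, for some constant gap, distinguishing satisfiable formulas from those in which every assignment violates that fraction of the clauses takes time $2^{\Omega(\nu)}$.

Apply the linear-size reductions of Papadimitriou and Yannakakis (1991) and Garey et al. (1976). They give constants $c,\gamma,\delta,\Delta>0$ for which the following problem has no randomized $O(2^{\delta\nu})$-time algorithm. The input is a 2-CNF formula on $\nu$ variables, each occurring between $1$ and $\Delta$ times. The task is to distinguish value at least $c$ from value at most $c-\gamma$, where the value is the largest satisfiable fraction of clauses. Unit clauses are written $\ell\vee\ell$.

We view a literal as a function $\ell(x)=\pm x_i$ on $\mathbb R^\nu$. We use the inner product $\langle x,y\rangle=\frac1\nu\sum_ix_iy_i$ and its norm. Let $\Phi(x,y)$ be the average, over clauses $\ell\vee\ell'$, of
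$$1-\tfrac18(1-\ell(x))(1-\ell'(y))-\tfrac18(1-\ell'(x))(1-\ell(y)).$$
The function $\Phi$ is symmetric and affine in each argument. For $z\in\{\pm1\}^\nu$, the number $\Phi(z,z)$ is the fraction of clauses that $z$ satisfies. Define also
$$\Lambda(s)=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le s^2.$$

Choose a rational $\beta\in(0,1/2]$ with $4C\beta^2\le\delta$. Then choose a sufficiently small rational $\eta\in(0,\beta^2]$, and a positive integer $t$ with $\ln(t+1)\le\eta t$. Draw $N=\lceil e^{(\Lambda(\beta)+\eta)\nu}\rceil$ independent uniform points of $\{\pm1\}^\nu$. Give each pair the score
$$\sigma(x,y)=\min\{\langle x,y\rangle/\beta^2-1,\ \ \Phi(x/\beta,y/\beta)-c\}.$$
In the two claims below, $o(1)$ refers to $\nu\to\infty$.

**Claim 1.** If the value is at least $c$, then for every fixed $k$, with probability $1-o(1)$, some $k$ of the points pairwise satisfy $\sigma(x,y)\ge-\eta$ and $\langle x,y\rangle\le1/2$.

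*Proof.* Let $z$ be an optimal assignment, and let $P$ be the product distribution with mean $\beta z$. For independent $x,y\sim P$, we have $\mathbb E\langle x,y\rangle=\beta^2$ and $\mathbb E\Phi(x/\beta,y/\beta)\ge c$. Each coordinate affects these quantities by $O(1/\nu)$. By the bounded differences inequality, $k$ independent draws from $P$ have the required property with probability $1-o(1)$.

Put $A(x)=2^\nu P(x)e^{-(\Lambda(\beta)+\eta/2)\nu}$. By the law of large numbers, $A(x)\le1$ with probability $1-o(1)$ under $P$. Mark each of the $N$ points with probability $A(x)$ if $A(x)\le1$, and never otherwise.

Each point is marked with probability $(1-o(1))e^{-(\Lambda(\beta)+\eta/2)\nu}$. Hence at least $k$ points are marked with probability $1-o(1)$. The marked points are independent draws from $P$ conditioned on $A\le1$, so the first $k$ of them have the required property with probability $1-o(1)$. ∎

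**Claim 2.** If the value is at most $c-\gamma$, then with probability $1-o(1)$ the graph of pairs with $\sigma\ge-3\eta$ contains no $K_{t,t}$.

*Proof.* By Chernoff's bound, $t$ uniform points have a given mean $\mu$ with probability at most $\exp(-t\sum_i\Lambda(\mu_i))$. There are at most $N^t$ sets of $t$ points, and at most $(t+1)^\nu\le e^{\eta t\nu}$ possible means. Except with probability $2^te^{-\eta t\nu}$, the mean of every set of $t$ points therefore satisfies
$$\frac1\nu\sum_i\Lambda(\mu_i)\le\Lambda(\beta)+3\eta.\tag{4}$$

Assume (4), and suppose there is a $K_{t,t}$ whose sides have means $\mu$ and $\mu'$. Averaging over its edges gives
$$\langle\mu,\mu'\rangle\ge\beta^2(1-3\eta),\qquad\Phi(\mu/\beta,\mu'/\beta)\ge c-3\eta.$$

As a function of $s^2$, the function $\Lambda$ is increasing and has second derivative at least $1/6$. So for a constant $a=a(\beta)>0$,
$$\Lambda(s)\ge\Lambda(\beta)+a(s^2-\beta^2)+\tfrac1{12}(s^2-\beta^2)^2.$$
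Let $z\in\{\pm1\}^\nu$ be the sign vector of $\mu$, with ties broken arbitrarily. Then $|\mu_i^2-\beta^2|\ge\beta|\mu_i-\beta z_i|$. Applying (4) to both means yields
$$\begin{aligned}6\eta&\ge a\big(\|\mu\|^2+\|\mu'\|^2-2\beta^2\big)+\tfrac{\beta^2}{12}\|\mu-\beta z\|^2\\&\ge a\|\mu-\mu'\|^2-6a\beta^2\eta+\tfrac{\beta^2}{12}\|\mu-\beta z\|^2.\end{aligned}$$
Thus both $\mu/\beta$ and $\mu'/\beta$ are within $O_\beta(\sqrt\eta)$ of $z$.

On $[-1/\beta,1/\beta]^\nu$, the function $\Phi$ is $O(\Delta/\beta)$-Lipschitz in each argument. Hence $\Phi(z,z)\ge c-O_{\beta,\Delta}(\sqrt\eta)$. For small enough $\eta$ this exceeds $c-\gamma$, a contradiction. ∎

It remains to turn the points into features. Put $\xi=\varepsilon/10$. By the Kővári–Sós–Turán theorem, we can fix $k$ so that every $K_{t,t}$-free graph on $k$ vertices has at most $\xi\binom k2$ edges.

A *seed* is a list of $b$ coordinates and $b$ clauses. The *type* of a point under a seed records its values on these coordinates and on the two literals of each of these clauses. There are $T=2^{3b}$ types and $\nu^{O(b)}$ seeds.

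Two types determine an empirical score, obtained by replacing the two averages in $\sigma$ by their sampled versions. Let $\Gamma$ join distinct types whose empirical score is at least $-2\eta$. Choose the constant $b$ so that $(3/4)^b\le\xi$ and so that, for any two points and a random seed, the empirical score is within $\eta$ of $\sigma$ with probability at least $1-\xi$. Hoeffding's inequality allows this.

Apply Lemma 3 with one map per seed. For a pair from Claim 1, the types are distinct and adjacent with probability at least $1-2\xi$, so its distance is at least $(2-5\xi)\kappa$. A pair with $\sigma<-3\eta$ has distance at most $(1+2\xi)\kappa$. Every distance is at most $(2+\xi)\kappa$. With probability $1-o(1)$, the optimum is therefore

- at least $(2-5\xi)\kappa\binom k2$ if the value of the formula is at least $c$;
- at most $(1+3\xi)\kappa\binom k2$ if the value is at most $c-\gamma$.

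In the first case, with probability at least $\varepsilon$, a $(1/2+\varepsilon)$-approximation returns more than $(1+\varepsilon)/2$ times the optimum. Such an output has value at least $(1+5\xi)\kappa\binom k2$. Hence $O(1/\varepsilon)$ runs distinguish the two cases.

The numbers $q$ and $k$ are constants, $n=\mathrm{poly}(\nu)$, and $N\le2e^{2\beta^2\nu}$. An algorithm running in time $O((nN)^C)$ would thus decide the gap problem in time $e^{\delta\nu/2}\,\mathrm{poly}(\nu)=O(2^{\delta\nu})$. This contradicts Gap-ETH. ∎
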